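\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{assN}{Assumption (N)}

\newcommand{\toP}{\stackrel{P_*}{\longrightarrow}}
\newcommand{\thd}{\theta^\dagger}
\newcommand{\mle}{\tilde{\theta}_n}
\newcommand{\se}{\sigma_\varepsilon}
\newcommand{\hse}{\hat{\sigma}_\varepsilon}

\title{A Short Proof of the Bernstein--von Mises Theorem for Volatility
under Jumps and Microstructure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on volatility from high-frequency prices has to cope with both jumps
and microstructure noise. For a L\'evy process observed with noise, Wang,
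Figueroa-L\'opez and Kuffner studied a posterior that deliberately leaves out
the jumps, and showed that it is asymptotically normal, before and after a
correction of its center and scale. We give a short, self-contained proof of
their theorem. The score is a positive factor times the difference between a
weighted mean of the transformed data and the parameter. One moment inequality
shows that this weighted mean is asymptotically constant in the parameter, in
the Lipschitz sense, and the theorem then follows by dominated convergence. The
original assumptions on the activity and the moments of the jumps, and on the
uniqueness of the maximum likelihood estimator, are not needed. The same proof
covers It\^o semimartingales observed with noise.
\end{abstract}

\textit{MSC 2010 subject classifications}: Primary 62M09; secondary 62F15.

\textit{Keywords and phrases}: Bernstein--von Mises theorem, Gibbs posterior,
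L\'evy process, microstructure noise, quasi-likelihood

\section{Introduction}\label{sec:intro}

Asset prices move both continuously and by jumps, and the jumps may be
infinitely many in any time interval. A basic model for a log-price with these
features is the L\'evy process
\begin{equation}\label{model}
X_t=\mu t+\theta^{1/2}W_t+J_t,\qquad t\in[0,T],
\end{equation}
with a Wiener process $W$ and an independent pure-jump L\'evy process $J$. At
high frequencies, trading frictions add an error to each recorded price, so the
data are
\begin{equation}\label{obs}
Y_{t_i}=X_{t_i}+\varepsilon_{t_i},\qquad t_i=i\Delta_n,\quad \Delta_n=T/n,
\quad i=0,\dots,n.
\end{equation}
The parameter of interest is $\theta$.

On the frequentist side, the Gaussian likelihood for such data is well
understood. Gloter and Jacod \cite{GJ} analyzed it through the discrete sine
transform and obtained its Fisher information. Xiu \cite{Xiu} showed that its
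maximizer remains consistent under stochastic volatility. Clinet and Potiron
\cite{CP} and Da and Xiu \cite{DX} allowed for jumps, in whose presence the
maximizer estimates the whole quadratic variation. To estimate $\theta$ itself,
one can use thresholding \cite{Mancini}, combined with pre-averaging when there
is noise \cite{JLK}.

On the Bayesian side, Martin, Ouyang and Domagni \cite{MOD} avoided putting a
prior on the jumps by omitting them from the likelihood, and then shifting and
tempering the posterior. They proved a Bernstein--von Mises (BvM) theorem for
finitely many jumps and no noise. Wang, Figueroa-L\'opez and Kuffner \cite{WFK}
extended the construction and the theorem to \eqref{model}--\eqref{obs}. Their
proof, the only one we know of for this model, is long.

This paper gives a short proof of the main results of \cite{WFK}, namely
Theorems 6.1, 6.2 and 7.1 there. (All references to \cite{WFK} are to the arXiv
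version of September 2019.) We write the score as
$I_n(\theta)\{m_n(\theta)-\theta\}$, where $I_n>0$ and $m_n$ is a weighted
mean, and show that the Lipschitz constant of $m_n$ on the whole parameter
half-line tends to zero. This one fact yields the uniqueness and consistency of
the maximum likelihood estimator (MLE), the local Gaussian shape of the
likelihood, and the bound on the posterior tails. It also gives more than the
original statement. First, $J$ may be any pure-jump L\'evy process. Second,
stochastic volatility, which \cite[\S~8]{WFK} treats only without noise, is
allowed with noise as well.

Several ingredients are borrowed. Reading the likelihood equation as a
fixed-point equation for a weighted mean is a familiar device. In volatility
estimation it appears in Rei\ss{} \cite{Reiss}, and it is related to the
iterated kernel interpretation in \cite{Xiu}. Splitting a squared Fourier
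coefficient by It\^o's formula is the method of Malliavin and Mancino
\cite{MM}; see \cite{ANW} for a discrete cosine version. The last step of the
proof is Laplace's method applied path by path, as in Miller \cite{Miller}.
Our contribution is the reduction to the global Lipschitz estimate and its
derivation from a single inequality. No limit theorem from these papers is used
in the proof.

We fix the assumptions in \S~\ref{sec:setup} and compare the two proofs in
\S~\ref{sec:compare}. The misspecified likelihood is introduced in
\S~\ref{sec:mis}. The theorems are stated in \S~\ref{sec:bvm} and
\S~\ref{sec:correct} and extended in \S~\ref{sec:ext}, and
\S~\ref{sec:conclusion} concludes. The Appendix contains the main proof.

\section{Model setup}\label{sec:setup}

The data follow \eqref{model}--\eqref{obs} with true value $\theta^*\in\Theta$,
where $\Theta$ is an open subset of $(\delta_0,\infty)$ and $\delta_0>0$. The
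horizon $T$ is fixed. We write $P_*$ and $E_*$ for probability and expectation,
and $\Delta_iU=U_{t_i}-U_{t_{i-1}}$ for the increments of a process $U$.

\begin{assN}
The errors $\varepsilon_{t_0},\dots,\varepsilon_{t_n}$ are i.i.d.\
$\mathcal N(0,\se^2)$ and independent of $X$. The value $\se=0$ stands for the
model without noise.
\end{assN}

The misspecified posterior will concentrate at the quadratic variation per unit
time,
\[
\thd:=\frac{[X]_T}{T}=\theta^*+\frac1T\sum_{t\le T}(J_t-J_{t-})^2>\delta_0 .
\]

\begin{remark}
In \cite{WFK} it is further assumed that $\Theta$ is bounded and, in the noisy
case, that $J$ has Blumenthal--Getoor index below one and a finite sixteenth
moment. We make none of these assumptions.
\end{remark}

\section{Comparison with the original proof}\label{sec:compare}

The proof in \cite{WFK} adapts the misspecified BvM theorem of Kleijn and van
der Vaart \cite{KV}. To apply it, one must establish local asymptotic normality
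at $\thd$ and a posterior contraction rate. These rest on the convergence rate
of the MLE, which in turn rests on the uniform limit of the log likelihood. The
argument uses ten lemmas and fills five appendices. A more convenient general
BvM theorem, such as that of \cite{Miller}, would still leave the convergence,
smoothness and separation of the likelihood to be verified.

Three observations remove most of this work.
\begin{enumerate}
\item Expanding at $\thd$ produces sums whose weights depend on the jumps, and
these are handled in \cite[Lemmas C.5--C.6]{WFK} by exchangeability and
fourfold expansions. We take moments only with deterministic weights, and get
uniformity in $\theta$ by integrating a derivative.
\item The estimated noise variance is handled in \cite[Lemmas C.2 and
C.4]{WFK} by comparing two likelihoods, which is where sixteen moments are
used. In our weights, estimating the variance only rescales $\theta$, and a
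first moment suffices.
\item The theorem is centered at the MLE. We expand there, so the rate of the
MLE is never needed. Neither is the limit of the log likelihood.
\end{enumerate}

\section{The misspecified model}\label{sec:mis}

The working model of \cite{WFK} is \eqref{model}--\eqref{obs} with $\mu=0$ and
$J=0$.

\subsection{Misspecified likelihood function and MLE}

For $1\le i,j\le n$, let
\[
p_{ij}=\sqrt{\frac{2}{n+1}}\,\sin\frac{ij\pi}{n+1},\qquad
c_j=2\Big(1-\cos\frac{j\pi}{n+1}\Big),\qquad
R_j=\sum_{i=1}^np_{ij}\Delta_iY .
\]
The columns of $(p_{ij})$ are orthonormal eigenvectors, with eigenvalues $c_j$,
of the tridiagonal matrix with $2$ on the diagonal and $-1$ next to it (see
\cite{GJ}). In particular, $\sum_jc_j=2n$. The covariance matrix of
$(\Delta_i\varepsilon)_i$ is $\se^2$ times this tridiagonal matrix, so the
$R_j$ are independent in the working model.

Put $\hse^2=(2n)^{-1}\sum_i(\Delta_iY)^2$ in the model with noise, and
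$\hse^2=0$ in the model without. The misspecified log likelihood is
\[
\tilde l_n(\theta)=-\frac12\sum_{j=1}^n\left\{\log(\theta\Delta_n+\hse^2c_j)
+\frac{R_j^2}{\theta\Delta_n+\hse^2c_j}\right\}.
\]
Let $\mle$ be a measurable choice of maximizer over $[\delta_0,\infty)$. We
show in \S~\ref{app:mle} that $\mle\toP\thd$ and that, with probability tending
to one, $\mle$ is the only root of the score in $[\delta_0,\infty)$.

\subsection{The score as a weighted mean}

Set $\hat b_j=\hse^2c_j/\Delta_n$ and $Z_j=R_j^2/\Delta_n-\hat b_j$.
Differentiation gives
\begin{equation}\label{score}
\tilde l_n'(\theta)=\frac12\sum_{j=1}^n\frac{Z_j-\theta}{(\theta+\hat b_j)^2}
=I_n(\theta)\{m_n(\theta)-\theta\},
\end{equation}
where
\[
I_n(\theta)=\frac12\sum_{j}(\theta+\hat b_j)^{-2},\qquad
m_n(\theta)=\frac{\sum_j(\theta+\hat b_j)^{-2}Z_j}{\sum_j(\theta+\hat b_j)^{-2}}.
\]
The information $I_n(\theta)$ will be seen to behave like $N_nI(\theta)$, with
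\[
\big(N_n,\,I(\theta)\big)=
\begin{cases}
\big(n,\ 1/(2\theta^2)\big), & \se=0,\\[2pt]
\big(n^{1/2},\ T^{1/2}/(8\se\theta^{3/2})\big), & \se>0 .
\end{cases}
\]

\section{Bernstein--von Mises theorem}\label{sec:bvm}

Let the prior have a continuous and positive density $\varpi$ on
$(\delta_0,\infty)$. For a temperature $\kappa_n>0$, which may depend on the
data, the Gibbs posterior is the probability measure
\begin{equation}\label{post}
\Pi_n(d\theta)\propto\exp\{\tilde l_n(\theta)/\kappa_n\}\,\varpi(\theta)\,d\theta .
\end{equation}
The following statement contains Theorems 6.1 and 6.2 of \cite{WFK}. Here $TV$
is the total variation distance.

\begin{thm}\label{thm:main}
Suppose that Assumption (N) holds and that $\kappa_n\toP\kappa^\dagger$ for a
random variable $\kappa^\dagger\in(0,\infty)$. Then
\[
TV\left(\Pi_n,\ \mathcal N\Big(\mle,\frac{\kappa^\dagger}{N_nI(\thd)}\Big)\right)
\toP0 .
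\]
The variance equals $2\kappa^\dagger\theta^{\dagger2}n^{-1}$ without noise, and
$8\kappa^\dagger\theta^{\dagger3/2}\se(nT)^{-1/2}$ with noise.
\end{thm}

\begin{remark}\label{rem:conv}
Three conventions matter when comparing the statements.
\begin{enumerate}
\item The variance with noise is written in \cite{WFK} for $T=1$.
\item Formula (15) of \cite{WFK} displays the log likelihood where the
likelihood is meant, and the proof there normalizes the posterior over
$\Theta'=\Theta+\thd-\theta^*$. This set is a neighborhood of $\thd$, so
Theorem \ref{thm:main} gives $\Pi_n(\Theta')\toP1$. The theorem therefore also
holds for $\Pi_n(\cdot\mid\Theta')$.
\item The prior may also charge $(0,\delta_0]$, and $\tilde l_n$ may be
maximized over $(0,\infty)$; see \S~\ref{app:zero}.
\end{enumerate}
\end{remark}

\section{Correcting for misspecification}\label{sec:correct}

The posterior $\Pi_n$ concentrates at $\thd$, whereas the target is $\theta^*$.
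Following \cite{MOD,WFK}, take an estimator $\hat\theta_n$ such that
\begin{equation}\label{clt}
N_n^{1/2}(\hat\theta_n-\theta^*)\stackrel{\mathcal L}{\longrightarrow}
\mathcal N(0,V),\qquad V>0 .
\end{equation}
Take also positive statistics $\hat V_n\toP V$ and
$\hat V_{asy,n}\toP1/I(\thd)$. For the latter, one can use $2\mle^2$ without
noise and $8\hse\mle^{3/2}T^{-1/2}$ with noise. Set
$\kappa_n=\hat V_n/\hat V_{asy,n}$ in \eqref{post}. The adjusted posterior
$\widetilde\Pi_n$ is the image of $\Pi_n$ under
$\theta\mapsto\theta-\mle+\hat\theta_n$. Theorem 7.1 of \cite{WFK} now follows
by the same translation argument as there.

\begin{thm}\label{thm:adj}
Under Assumption (N),
$TV\big(\widetilde\Pi_n,\ \mathcal N(\hat\theta_n,V/N_n)\big)\toP0$.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:main} with $\kappa^\dagger=VI(\thd)$, and translate both
measures by $\hat\theta_n-\mle$.
\end{proof}

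Condition \eqref{clt} is used only to turn this into a statement about
coverage. Together with Theorem \ref{thm:adj}, it shows that
$\widetilde\Pi_n((-\infty,\theta^*])$ is asymptotically uniform, so equal-tailed
credible intervals have their nominal level in the limit. Corollaries 7.2 and
7.3 of \cite{WFK} concern the estimators of \cite{Mancini} and \cite{JLK}. The
central limit theorems for those particular estimators still require a
restriction on the jump activity.

\section{Extension to more general semimartingales}\label{sec:ext}

Let $X$ be an It\^o semimartingale on a filtration $(\mathcal F_t)$, with drift
$\beta_t$, volatility $\sigma_t$ and jump compensator $F_t(dx)\,dt$. Assume
that $\beta_t$, $\sigma_t$ and $\int(x^2\wedge1)F_t(dx)$ are locally bounded.

\begin{cor}\label{cor:ito}
Theorem \ref{thm:main} holds for this $X$, with $\thd=[X]_T/T$, provided that
the noise is independent of $\mathcal F_T$ and $\thd>\delta_0$ almost surely.
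\end{cor}

Only the localization at the start of the proof of Lemma \ref{lem:flat}
changes, and we indicate the change there. By \S~\ref{app:zero}, one may take
$\delta_0=0$. The proof of Theorem \ref{thm:adj} also carries over, with $V$
allowed to be random.

\section{Conclusion}\label{sec:conclusion}

The misspecified posterior is asymptotically normal because the weighted mean
in the likelihood equation hardly depends on the parameter. To prove this, one
needs from the price process only It\^o's formula and the It\^o isometry. This
explains why the activity and the moments of the jumps do not affect the
limiting shape of the posterior. They matter only for the estimator at which
the posterior is recentered.

\appendix

\section{Proof of Theorem \ref{thm:main}}

The cases with and without noise are treated together. Let
$b_j=\se^2c_j/\Delta_n$. Put $\rho_n=\hse^2/\se^2$ if $\se>0$ and $\rho_n=1$
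otherwise, so that $\hat b_j=\rho_nb_j$. Since
$c_j=4\sin^2\frac{j\pi}{2(n+1)}$, and $\sin x\ge2x/\pi$ on $[0,\pi/2]$,
\begin{equation}\label{bj}
\frac{\se^2j^2}{Tn}\le b_j\le\frac{4\se^2n}{T}.
\end{equation}
For $u>0$ and $w\in\mathbb R^n$, write
\[
s_n(u)=\sum_j(u+b_j)^{-2},\qquad |w|^2=\sum_jw_j^2,\qquad
\|w\|_b^2=\sum_jw_j^2(1+b_j)^2 .
\]
The letter $C$ denotes constants that do not depend on $n$, $w$ or $u$.

\subsection{Preliminary lemmas}

Say that $X$ has \emph{bounded coefficients} if
$X_t=X_0+\int_0^t\gamma_s\,ds+M_t$, where $M$ is a square-integrable martingale
with $\langle M\rangle_t=\int_0^tv_s\,ds$, and $\gamma$ and $v$ are bounded. A
L\'evy process with bounded jumps is an example. In this case $[X]=[M]$ has
compensator $\langle M\rangle$. This fact, the It\^o isometry and the
Cauchy--Schwarz inequality give a constant $K$ such that
\begin{equation}\label{iso}
E_*\Big(\int_0^TH\,dX\Big)^2\le K\int_0^TE_*H_t^2\,dt,\qquad
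E_*\int_0^T|g|\,d[X]\le K\int_0^T|g|\,dt,
\end{equation}
for every locally bounded predictable $H$ and every deterministic step function
$g$.

\begin{lem}\label{lem:moment}
If $X$ has bounded coefficients, then $E_*|\rho_n-1|\le Cn^{-1/2}$ and, for
every deterministic $w\in\mathbb R^n$,
\[
E_*\Big|\sum_jw_j(Z_j-\thd)\Big|\le C\|w\|_b .
\]
\end{lem}

\begin{proof}
The step functions
$\phi_j=\Delta_n^{-1/2}\sum_ip_{ij}\mathbf 1_{(t_{i-1},t_i]}$ are orthonormal
in $L^2[0,T]$. Let $U_j(t)=\int_0^t\phi_j\,dX$ and $U_j=U_j(T)$. Then
$\Delta_n^{-1/2}R_j=U_j+\xi_j$, where the $\xi_j\sim\mathcal N(0,b_j)$ are
independent of each other and of $X$. Hence
\begin{equation}\label{split}
Z_j-\thd=\underbrace{U_j^2-\thd}_{A_j}
+\underbrace{2U_j\xi_j+\xi_j^2-b_j}_{B_j}-(\rho_n-1)b_j .
\end{equation}
We bound the weighted sums of the three terms in turn.

\emph{The price process.} By It\^o's formula for $U_j(T)^2$,
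\[
\sum_jw_jA_j=2\int_0^TH\,dX+\int_0^Tg\,d[X],
\]
where $H_t=\sum_jw_j\phi_j(t)U_j(t-)$ and $g=\sum_jw_j(\phi_j^2-1/T)$. For
fixed $t$, the variable $H_t$ is the $dX$-integral over $(0,t)$ of the
deterministic function $\sum_jw_j\phi_j(t)\phi_j(\cdot)$. So \eqref{iso} and
orthonormality give $E_*H_t^2\le K\sum_jw_j^2\phi_j(t)^2$. A second use of
\eqref{iso} gives $E_*(\int_0^TH\,dX)^2\le K^2|w|^2$.

To bound $g$, let $\hat w(k)=\sum_jw_je^{2\pi\mathrm ijk/(n+1)}$. Since
$(n+1)p_{kj}^2=1-\cos\frac{2\pi jk}{n+1}$,
\[
\Delta_n\,g=\sum_jw_j\Big(p_{kj}^2-\frac1n\Big)
=-\frac{\hat w(0)/n+\operatorname{Re}\hat w(k)}{n+1}
\qquad\text{on }(t_{k-1},t_k].
\]
By the Cauchy--Schwarz inequality and Parseval's identity on
$\mathbb Z/(n+1)\mathbb Z$,
\[
\int_0^T|g|\,dt\le\frac1{n+1}\sum_{k=0}^n|\hat w(k)|\le|w| .
\]
Therefore $E_*|\sum_jw_jA_j|\le3K|w|$. If $\se=0$, the proof is complete.

\emph{The noise.} Given $X$, the $B_j$ are independent and centered, with
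variances $4U_j^2b_j+2b_j^2$. As $E_*U_j^2\le K$,
\[
E_*\Big(\sum_jw_jB_j\Big)^2\le\sum_jw_j^2(4Kb_j+2b_j^2)\le C\|w\|_b^2 .
\]

\emph{The estimated noise variance.} We have $\sum_jZ_j=0$, because
$\sum_jR_j^2=2n\hse^2$ and $\sum_jc_j=2n$. Summing \eqref{split} over $j$ thus
gives
\[
\frac{2n^2\se^2}{T}(\rho_n-1)=n\thd+\sum_j(A_j+B_j).
\]
Here $E_*\thd\le K$. By \eqref{bj} and the two previous steps with
$w=(1,\dots,1)$, the last sum has $L^1$ norm at most $Cn^{3/2}$. So
$E_*|\rho_n-1|\le Cn^{-1/2}$. Since $|\sum_jw_jb_j|\le n^{1/2}\|w\|_b$, the
third term of \eqref{split} also contributes at most $C\|w\|_b$.
\end{proof}

The second lemma is the usual computation of the Fisher information.

\begin{lem}\label{lem:info}
If $u_n\to u>0$, then $s_n(u_n)/N_n\to2I(u)$.
\end{lem}

\begin{proof}
Without noise, $s_n(u)=n/u^2$. With noise,
$b_{\lceil x\sqrt n\rceil}\to\se^2\pi^2x^2/T$ for every $x>0$, and
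$b_{\lceil x\sqrt n\rceil}\ge\se^2x^2/T$ by \eqref{bj}. Dominated convergence
gives
\[
\frac{s_n(u_n)}{\sqrt n}
=\int_0^{\sqrt n}\frac{dx}{(u_n+b_{\lceil x\sqrt n\rceil})^2}
\longrightarrow\int_0^\infty\frac{dx}{(u+\se^2\pi^2x^2/T)^2}
=\frac{T^{1/2}}{4\se u^{3/2}}.\qedhere
\]
\end{proof}

\subsection{The weighted mean}

\begin{lem}\label{lem:flat}
For every $\delta>0$,
\[
\rho_n\toP1,\qquad m_n(\delta)\toP\thd,\qquad
\eta_n:=\sup_{\theta\ge\delta}|m_n'(\theta)|\toP0 .
\]
\end{lem}

\begin{proof}
We begin with a standard localization (cf.\ \cite{JP}). Remove from $X$ the
jumps larger than $\Lambda$ in absolute value. In the setting of Corollary
\ref{cor:ito}, also stop at the $\Lambda$th time of a localizing sequence for
the three locally bounded processes. The new process has bounded coefficients.
It equals $X$ on $[0,T]$ on an event that does not depend on $n$ and whose
probability tends to one as $\Lambda\to\infty$. We may therefore assume that
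$X$ has bounded coefficients. Lemma \ref{lem:moment} then gives the first
claim.

Let $d=\delta/2$ and define
\[
q_j(u)=\frac{(u+b_j)^{-2}}{s_n(u)},\qquad f_n(u)=\sum_jq_j(u)(Z_j-\thd).
\]
The weights $q_j(u)$ are deterministic, positive and sum to one. Because
$\theta+\hat b_j=\rho_n(\theta/\rho_n+b_j)$,
\begin{equation}\label{scale}
m_n(\theta)=\thd+f_n(\theta/\rho_n).
\end{equation}

For $u\ge d$ we have $1+b_j\le C(u+b_j)$. Also $u^2s_n(u)$ is nondecreasing, so
$u^2s_n(u)\ge d^2s_n(d)\ge N_n/C$ by Lemma \ref{lem:info}. Using these facts
for the first bound and \eqref{bj} for the second, we get
\[
\|q(u)\|_b^2\le\frac{C}{s_n(u)}\le\frac{Cu^2}{N_n},\qquad
\|q(u)\|_b\le\max_j(1+b_j)\le Cn .
\]
If $G$ is either the numerator or the denominator of $q_j$, then
$|G'|\le2G/u$ and $|G''|\le6G/u^2$. The quotient rule therefore gives
$|q_j^{(k)}(u)|\le Cu^{-k}q_j(u)$ for $k=0,1,2$, with an absolute constant.
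Lemma \ref{lem:moment} with $w=q^{(k)}(u)$ now yields
\begin{equation}\label{deriv}
E_*|f_n^{(k)}(u)|\le Cu^{-k}\min\{uN_n^{-1/2},\,n\},\qquad u\ge d,\quad k=0,1,2 .
\end{equation}

Put $S_n=|f_n(d)|+|f_n'(d)|+\int_d^\infty|f_n''(u)|\,du$. By Tonelli's theorem
and \eqref{deriv}, for $n^2\ge d$,
\[
E_*S_n\le\frac{C}{N_n^{1/2}}\Big(1+\int_d^{n^2}\frac{du}{u}\Big)
+Cn\int_{n^2}^\infty\frac{du}{u^2}
=O\Big(\frac{\log n}{N_n^{1/2}}\Big)\longrightarrow0 .
\]
For all $u\ge d$ we have $|f_n'(u)|\le S_n$, and hence
$|f_n(u)|\le(1+u)S_n$. On the event $\{1/2\le\rho_n\le2\}$, whose probability
tends to one, \eqref{scale} gives $\eta_n\le2S_n$ and
$|m_n(\delta)-\thd|\le(1+2\delta)S_n$.
\end{proof}

\subsection{MLE and the shape of the likelihood}\label{app:mle}

The rest of the proof is deterministic. Convergence in probability holds if
every subsequence has a further subsequence along which the convergence is
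almost sure. We may thus pass to a subsequence and fix an outcome at which
$\kappa_n\to\kappa^\dagger$ and the three limits of Lemma \ref{lem:flat} hold
with $\delta=\delta_0$. Since $I_n(\theta)=s_n(\theta/\rho_n)/(2\rho_n^2)$,
Lemma \ref{lem:info} gives
\begin{equation}\label{infolim}
I_n(\theta_n)/N_n\to I(\theta)\qquad\text{whenever }\theta_n\to\theta>0 .
\end{equation}

For large $n$ we have $\eta_n<1$ and $m_n(\delta_0)>\delta_0$. The function
$\theta-m_n(\theta)$ is then negative at $\delta_0$, and its derivative lies in
$[1-\eta_n,1+\eta_n]$. So it has exactly one zero in $[\delta_0,\infty)$. By
\eqref{score}, $\tilde l_n$ increases before this zero and decreases after it,
and the zero is therefore $\mle$. By the mean value theorem,
\begin{equation}\label{linear}
\theta-m_n(\theta)=\{1+e_n(\theta)\}(\theta-\mle),\qquad
|e_n(\theta)|\le\eta_n,\quad\theta\ge\delta_0 .
\end{equation}
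Taking $\theta=\delta_0$ shows that $\mle\to\thd$.

Now apply Cauchy's mean value theorem to $\tilde l_n$ and $(\cdot-\mle)^2$. By
\eqref{score} and \eqref{linear}, for every $\theta\ge\delta_0$ there is a
$\zeta$ between $\theta$ and $\mle$ such that
\begin{equation}\label{quad}
L_n(\theta):=\exp\Big\{\frac{\tilde l_n(\theta)-\tilde l_n(\mle)}{\kappa_n}\Big\}
=\exp\Big\{-\frac{\{1+e_n(\zeta)\}I_n(\zeta)}{2\kappa_n}(\theta-\mle)^2\Big\}.
\end{equation}

\subsection{Convergence of the posterior}\label{app:post}

Choose $r>0$ with $D=[\thd-2r,\thd+2r]\subset(\delta_0,\infty)$, and put
$a=I(\thd+2r)/(4\kappa^\dagger)$. For large $n$ we have $|\mle-\thd|\le r$ and
\begin{equation}\label{dom}
L_n(\theta)\le
\begin{cases}
\exp\{-aN_n(\theta-\mle)^2\}, & \theta\in D,\\
\exp\{-ar^2N_n\}, & \theta\in[\delta_0,\infty)\setminus D .
\end{cases}
\end{equation}
The first bound follows from \eqref{quad} and \eqref{infolim}, because $I_n$ is
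decreasing. The second follows from the first at the endpoints of $D$, because
$L_n$ is monotone on each side of $\mle$.

Under $\Pi_n$, the variable $h=N_n^{1/2}(\theta-\mle)$ has density proportional
to
\[
\psi_n(h)=(L_n\varpi)(\mle+N_n^{-1/2}h),
\]
where $L_n\varpi$ is set to zero outside $(\delta_0,\infty)$. For fixed $h$,
\eqref{quad} and \eqref{infolim} give
\[
\psi_n(h)\longrightarrow
\psi(h)=\varpi(\thd)\exp\Big\{-\frac{I(\thd)h^2}{2\kappa^\dagger}\Big\}.
\]
The intervals $D_n=N_n^{1/2}(D-\mle)$ eventually contain any given $h$. By
\eqref{dom} and $\int\varpi=1$,
\[
\psi_n(h)\mathbf 1_{D_n}(h)\le e^{-ah^2}\max_D\varpi,\qquad
\int_{\mathbb R\setminus D_n}\psi_n\le N_n^{1/2}e^{-ar^2N_n}\longrightarrow0 .
\]
So $\psi_n\to\psi$ in $L^1(\mathbb R)$, by dominated convergence. As
$\int\psi>0$, the densities $\psi_n/\int\psi_n$ converge in $L^1$ to
$\psi/\int\psi$, which is the density of
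$\mathcal N(0,\kappa^\dagger/I(\thd))$. The affine change from $h$ back to
$\theta$ preserves total variation. This proves Theorem \ref{thm:main} and
Corollary \ref{cor:ito}.\qed

\section{Additional proofs}

Neither of the following is needed for Theorem \ref{thm:main}.

\subsection{Parameter values near zero}\label{app:zero}

We justify item 3 of Remark \ref{rem:conv}. Let $\varpi$ be a probability
density on $(0,\infty)$ that is, almost surely, continuous and positive near
$\thd>0$. Choose the subsequence so that the limits of Lemma \ref{lem:flat}
hold almost surely for all $\delta=1/k$, $k\in\mathbb N$. Fix an outcome, an
interval $D\subset(0,\infty)$ as in \S~\ref{app:post} on which $\varpi$ is
continuous, and the corresponding $r$ and $a$. For any $\delta=1/k<\min D$, the
proof of \eqref{dom} applies on $[\delta,\infty)$ with these same $r$ and $a$.

It suffices to show that, for a suitable $\delta$ and all large $n$, we have
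$L_n\le e^{-ar^2N_n/2}$ on $(0,\delta)$. The maximizer over $[\delta,\infty)$
is then the global one, and the rest of \S~\ref{app:post} goes through. Without
noise, $m_n$ is constant, so $L_n$ increases on $(0,\delta]$ and the bound
follows from \eqref{dom}. With noise, \eqref{bj} gives, for $0<\theta<\delta$,
\[
\tilde l_n(\theta)-\tilde l_n(\delta)
\le\frac12\sum_j\log\Big(1+\frac{\delta}{\hat b_j}\Big)
\le\frac12\int_0^\infty\log\Big(1+\frac{\delta Tn}{\hse^2x^2}\Big)dx
=\frac{\pi\sqrt{\delta T}}{2\hse}\,N_n .
\]
Since $L_n(\delta)\le e^{-ar^2N_n}$, any such $\delta$ with
$\pi\sqrt{\delta T}<ar^2\kappa^\dagger\se$ will do.

\subsection{The convergence rate of the MLE}

The rate obtained in \cite{WFK} as an intermediate step is a by-product here.
By \eqref{scale}, $\mle-\thd=f_n(\mle/\rho_n)$ with probability tending to one,
and $\mle/\rho_n\toP\thd$. Take $d=\delta_0/2$. After localization,
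\eqref{deriv} gives, for each fixed $d'>d$,
\[
E_*\sup_{[d,d']}|f_n|\le E_*|f_n(d)|+\int_d^{d'}E_*|f_n'(u)|\,du=O(N_n^{-1/2}).
\]
Letting $d'\to\infty$ shows that $\mle-\thd=O_{P_*}(N_n^{-1/2})$. This rate is
$n^{-1/2}$ without noise and $n^{-1/4}$ with noise.

\end{document}
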